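# Which Metric Entropy Bounds Are Sufficient for Learning Linear Functionals?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study probably approximately correct (PAC) learning of linear functionals of norm at most one on the unit ball of a separable Banach space. All that is known about the distribution is a regularly varying bound $H$ on the $L^2$ metric entropy of the functionals. For Banach lattices we determine exactly which bounds guarantee learnability. According to the geometry of the space, they are all bounds, those with $\int_0^1\sqrt H<\infty$, or those with $\int_0^1H<\infty$. The classification also holds for spaces of cotype 2, but its middle case fails for general Banach spaces. In every separable Banach space, the Benedek–Itai conjecture holds for these functionals only when they are already learnable under all distributions.**

*Index Terms*—**Learning, PAC, metric entropy, class of distributions, entropy integral, type and cotype.**

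## I. Introduction

Let $E$ be a separable real Banach space, $\mathscr X$ its closed unit ball, and $\mathscr F$ the closed unit ball of $E^*$. Let $\mathscr P$ be a class of Borel probability measures on $\mathscr X$. A learner observes pairs $(X_i,f(X_i))$, $1\le i\le n$, where $f\in\mathscr F$ is unknown and the $X_i$ are independent with an unknown law $P\in\mathscr P$. We call $\mathscr F$ *PAC learnable under* $\mathscr P$ if, for all $\epsilon,\delta>0$, there are an $n$ and a measurable rule producing $\hat f\in\mathscr F$ such that

$$P^n\Big(\int|\hat f-f|\,dP>\epsilon\Big)<\delta\qquad\text{for all }P\in\mathscr P,\ f\in\mathscr F.$$

Write $N(t,P)$ for the least number of closed $L^2(P)$ balls of radius $t$ that cover $\mathscr F$. For classes of sets, Benedek and Itai [1] conjectured that learnability follows from

$$\sup_{P\in\mathscr P}N(t,P)<\infty\qquad\text{for all }t>0.\tag{1}$$

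(For bounded functions, (1) means the same in $L^1$ and in $L^2$.) Dudley, Kulkarni, Richardson, and Zeitouni [2] disproved this using the coordinate functions of a cube, which are linear functionals for the supremum norm. Quantitative versions of their example appear in [3], [4]. Later work gave conditions on $\mathscr P$ under which (1) does suffice [5], related the problem to density estimation [6], and ruled out certain combinatorial characterizations [7]. Bartl and Mendelson [8] control the learning of convex classes by Gaussian complexities, but they assume a moment equivalence and give the learner an oracle for $L^2(P)$ distances.

Here we ask how strong an entropy bound must be if it is the learner's only information about $P$. Throughout, $H:(0,1]\to[1,\infty)$ is nonincreasing and *regularly varying*: for some exponent $\alpha\ge0$ and all $\lambda>0$, $H(\lambda t)/H(t)\to\lambda^{-\alpha}$ as $t\to0$. We say that $H$ is *sufficient for $E$* if $\mathscr F$ is PAC learnable under every $\mathscr P$ that satisfies, for some finite $A$,

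$$\sup_{P\in\mathscr P}\log N(t,P)\le AH(t),\qquad 0<t\le1.\tag{2}$$

The space $E$ *contains $\ell_r^m$ uniformly* if there is a $\kappa$ such that, for every $m$, some linear map $J:\ell_r^m\to E$ satisfies $\|x\|/\kappa\le\|Jx\|\le\|x\|$. Let $\xi_1,\xi_2,\dots$ be independent fair signs. The space has *type* $p$ if $\mathbb E\|\sum\xi_iz_i\|\le C(\sum\|z_i\|^p)^{1/p}$ for all finite sequences $(z_i)$. It has *cotype* $q$ if $(\sum\|z_i\|^q)^{1/q}\le C\,\mathbb E\|\sum\xi_iz_i\|$. By Kahane's inequality, any other finite moment may replace the expectation. By [9], $E$ has some type $p>1$ exactly when it does not contain $\ell_1^m$ uniformly, and some finite cotype exactly when it does not contain $\ell_\infty^m$ uniformly.

**Theorem 1:** Let $H$ be nonincreasing and regularly varying.

a) If $E$ does not contain $\ell_1^m$ uniformly, then $H$ is sufficient.

b) If $E$ contains $\ell_1^m$ uniformly, then $H$ is sufficient only if
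$$\int_0^1\sqrt{H(t)}\,dt<\infty.\tag{3}$$
Conversely, (3) makes $H$ sufficient whenever $E$ has cotype 2 or is a closed subspace of a Banach lattice of finite cotype.

c) If $E$ contains $\ell_\infty^m$ uniformly, then $H$ is sufficient if and only if
$$\int_0^1H(t)\,dt<\infty.\tag{4}$$

This settles the question for every separable Banach lattice. Part a) is known, since $\mathscr F$ is then learnable under all distributions; see [10], [11]. Taking $H(t)=t^{-2}$ in b) shows that this is the only situation in which (1) always implies learnability.

The main result is b). It applies to $\ell_1$, to $L^1$, where an instance may be a probability density, and to the trace class, which has cotype 2 [12]. Dudley's integral (3), familiar as a sufficient condition for boundedness of Gaussian processes [13], is the exact condition on $H$ in these spaces, whatever rule is used. The necessity proof extends the random permutation argument of [2] from $\ell_\infty$ to $\ell_1$. Sufficiency for cotype 2 is the classical argument for the central limit theorem in such spaces [14, Ch. 10]. For lattices the law of large numbers need not hold uniformly over $\mathscr P$, and we use a different rule.

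Section II proves necessity and Section III proves sufficiency. Section IV treats the remaining spaces of finite cotype. There, some bound $t^{-\alpha}$ with $\alpha>1$ is always sufficient, but (3) need not be. We do not obtain an exact test for those spaces.

The letter $C$ denotes constants that may depend on $E$, $H$, $A$, and fixed exponents, but not on sample sizes or on $P$.

## II. Two Counterexamples

Both examples use the following device. Let $Y$ be a fair sign and $Z$ an independent random variable with finitely many values. A *column* is a real function of $(Y,Z)$. Given independent copies $(Y_i,Z_i)$, $0\le i\le n$, the *trace* of a column is the vector of its $n+1$ values. The *table* of a list of columns records how many of them have each nonzero trace.

Fix a finite list of *signal* columns, with table $\nu_s$, and a finite set of *decoys*, which are columns depending only on $Z$. Form a random list as follows. Take the signal columns and a random number of copies of each decoy, these numbers being independent and uniform on $\{1,\dots,W\}$. Add zero columns up to a fixed length $M$, and shuffle uniformly. Each outcome of this procedure defines a random vector $x\in\mathbb R^M$, whose coordinates are the listed columns evaluated at $(Y,Z)$.

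**Lemma 1:** Let $V$ be a finite set of nonzero vectors that contains every possible nonzero trace of a signal column. Suppose that

1. with probability at least $7/8$, every $v\in V$ is the trace of some decoy;
2. some nonrandom table $\nu_*$ supported on $V$ satisfies $\mathbb E\sum_{v\in V}|\nu_s(v)-\nu_*(v)|\le W/8$.

Consider any rule that forms a real function $T$ from $(x_i,Y_i)_{1\le i\le n}$. For some outcome of the list, its error $\mathbb E_{x,Y}|T(x)-Y|$ exceeds $1/4$ with probability at least $1/8$.

*Proof:* We may clip $T$ to $[-1,1]$. Let $\nu$ be the table of the whole list. Given $\nu$ and all the labels, the matrix with rows $x_0,\dots,x_n$ is a uniformly random arrangement of the traces that $\nu$ prescribes. Thus $T(x_0)$ is a randomized function of $(\nu,Y_1,\dots,Y_n)$. Extend this function arbitrarily to all tables.

Put $\nu'=\nu-\nu_s+\nu_*$. This table depends only on the $Z_i$ and the multiplicities, so it is independent of the labels. If $\nu'$ were used in place of $\nu$, the mean of $|T(x_0)-Y_0|$ would be 1.

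Condition on the $(Y_i,Z_i)$. On the event in hypothesis 1, select one decoy with trace $v$ for each $v\in V$, and condition also on the multiplicities of all other decoys. The laws of $\nu$ and $\nu'$ are then translates of one product of uniform distributions. Their variation distance is at most $\sum_v|\nu_s(v)-\nu_*(v)|/W$.

The joint laws of $(\nu,Y_0,\dots,Y_n)$ and $(\nu',Y_0,\dots,Y_n)$ are therefore within $1/4$ of each other. Since the loss lies in $[0,2]$, we get $\mathbb E|T(x_0)-Y_0|\ge1/2$. This inequality holds conditionally on some outcome of the list, and the conclusion follows because the error is at most 2. □

**Theorem 2:** Suppose that $E$ contains $\ell_1^m$ uniformly and (3) fails, or that $E$ contains $\ell_\infty^m$ uniformly and (4) fails. Then there is a countable class $\mathscr P$ of finitely supported measures that satisfies (2) and under which $\mathscr F$ is not PAC learnable.

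*Proof:* Put $a=2$ in the first case and $a=1$ in the second. Divergence of the integral forces the exponent of $H$ to be at least $a$. If it is larger, we may replace $H$ by $t^{-a}$. So assume that it equals $a$. Writing $h_j=H(2^{-j})$ for $j\ge0$, monotonicity and Potter's bounds [15, Th. 1.5.6] give

$$\sum_j2^{-j}h_j^{1/a}=\infty,\qquad h_j\le C\,2^{a(j-i)+|j-i|/4}h_i.\tag{5}$$

For each $n$ we construct columns satisfying Lemma 1. For every outcome of the list, the vector $x$, suitably normalized, will have the following properties in $\ell_1^M$ or $\ell_\infty^M$, respectively.

- Its norm is at most 2.
- Some functional of norm at most one maps $x$ to $Y$.
- For every $i\ge0$, the dual unit ball is covered in $L^2$ by $\exp(Ch_i)$ balls of radius $C2^{-i}$.

*The construction in $\ell_1$.* Choose positive integers $k,b,L$, in this order, with

$$k\ge4(n+1)^2,\qquad h_b\ge k,\qquad L\ge8(n+1)^32^{k+b}.$$

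Let $r_j=\lfloor h_j/L\rfloor$. By (5), $\sum_j2^{-j}\sqrt{r_j}=\infty$. Hence there are rational numbers $\lambda_j\ge0$, only finitely many of them nonzero, such that

$$\lambda_j\sqrt{r_j}\le2^{-j},\qquad\sum_jr_j\lambda_j=1.$$

For each $j$ with $\lambda_j>0$, create $r_j$ indices $g$ *of level $j$*, each with weight $\mu_g=\lambda_j$. Choose a positive integer $D$ for which all the $D\mu_g$ and $W=2^{-k-b}D$ are integers.

Let $Z=(\tau,(s_g)_g)$ have independent components, with $\tau$ uniform on $\{1,\dots,k\}$ and each $s_g$ uniform on $\{1,\dots,L\}$. The signal list consists of $D\mu_g$ copies of $1_{\{Y=y,\,s_g=l\}}$ for each $y,g,l$. The decoys are $1_{\{\tau\in U\}}$, $U\subset\{1,\dots,k\}$.

Normalize $x$ by dividing by $D$. Its $\ell_1$ norm is then at most $1+2^{-b}$. The functional with coefficient $y$ on each signal column and zero elsewhere maps $x$ to $Y$.

Take $V=\{0,1\}^{n+1}\setminus\{0\}$. Every $v\in V$ is the trace of a decoy when $\tau_0,\dots,\tau_n$ are distinct, which has probability at least $7/8$. Let $\nu_*$ equal $D$ at each standard unit vector and zero elsewhere. If the $n+1$ values of $s_g$ are distinct, then $g$ contributes exactly $\mu_g\nu_*$ to $\nu_s$. Otherwise its contribution differs from this by at most $2(n+1)D\mu_g$ in total. Consequently

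$$\mathbb E\sum_v|\nu_s(v)-\nu_*(v)|\le(n+1)^3D/L\le W/8,$$

and Lemma 1 applies.

It remains to bound the entropy. A functional of norm at most one, evaluated at $x$, has the form

$$\sum_g\mu_g\phi_g(Y,s_g)+\psi(\tau),\qquad|\phi_g|\le1,\quad|\psi|\le2^{-b}.$$

Subtract from each $\phi_g$ its conditional mean given $Y$. The centered terms are orthogonal. Those of level $j$ therefore have a weighted sum of norm at most $\lambda_j\sqrt{r_j}\le2^{-j}$, lying in a fixed space of dimension at most $2Lr_j\le2h_j$. The subtracted means contribute a function of $Y$ bounded by 1. The function $\psi$ lies in a space of dimension $k\le h_b$.

The dual ball is thus contained in a sum $\sum_{j\ge0}B_j$, where $B_j$ is a Euclidean ball of radius $3\cdot2^{-j}$ and dimension at most $5h_j$. Given $i$, replace $B_j$ by $\{0\}$ for $j>i$, and cover it to accuracy $2^{-i}2^{-(i-j)}$ for $j\le i$. The total error is at most $C2^{-i}$. By (5), the logarithm of the number of centers is at most

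$$\sum_{j\le i}5h_j\log(9\cdot4^{i-j})\le Ch_i.$$

*The construction in $\ell_\infty$.* We need an elementary covering estimate. Under the uniform measure on $m$ points, the functions with $\sum|\phi|\le R$ have an $L^2$ cover of radius $vR/m$ whose cardinality has logarithm at most

$$Cm\min(v^{-1/2},v^{-3/2}),\qquad v>0.\tag{6}$$

To see this, round toward zero to multiples of $\Delta=\max(v,v^2)R/m$. The squared error is at most $\min(\Delta^2,\Delta R/m)$. There are at most $\binom{2m+\lfloor R/\Delta\rfloor}{2m}$ rounded functions. The logarithm of this number is at most $Cm\log(2/v)$ for $v\le1$ and at most $Cmv^{-2}\log(2v)$ for $v\ge1$, which proves (6).

Let $m_j$ be the power of 2 in $(h_j/2,h_j]$. A *cell of level $j$* is one of the $m_j$ equal intervals partitioning $[0,1)$. These partitions are nested. Choose $b$ with $m_b\ge4(n+1)^2$. By (5), there are disjoint finite sets $I_0,\dots,I_n$ of integers $j\ge b$, and weights $\lambda_j$, such that

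$$0\le\lambda_j\le2^{-j}m_j,\qquad\sum_{j\in I_l}\lambda_j=1\quad(0\le l\le n).$$

Let $Z$ be uniform on the left endpoints of the cells of the finest partition used. The only signal column is $Y$. The decoys are those functions

$$\sum_{j\in I_0\cup\dots\cup I_n}\pm\lambda_j1_{\{Z\in Q_j\}},\qquad Q_j\text{ a cell of level }j,$$

that are bounded by 1 in absolute value.

Take $V=\{-1,1\}^{n+1}$, $\nu_*=0$, and $W=8$. With probability at least $7/8$, the $Z_l$ lie in different cells of level $b$. In that case, given $v\in V$, choose $Q_j\ni Z_l$ and the sign $v_l$ for each $j\in I_l$. This gives a decoy with trace $v$, so Lemma 1 applies.

Here $\|x\|_\infty\le1$, and one coordinate of $x$ is $Y$. The dual ball is the symmetric convex hull of the columns. It lies in $\{cY:|c|\le1\}+\sum_jB_j$, where $B_j$ is the set in (6) with $m=m_j$ and $R=2^{-j}m_j$. Given $i$, cover $B_j$ to accuracy $2^{-i-|j-i|/8}$ and the segment to accuracy $2^{-i}$. The total error is at most $C2^{-i}$. By (5) and (6), the logarithm of the number of centers is at most

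$$C(i+1)+Ch_i\sum_{j\le i}2^{-3(i-j)/16}+Ch_i\sum_{j>i}2^{-(j-i)/16}\le Ch_i.$$

*Passage to $E$.* Put $X=Jx/C_0$, where $J$ is the given embedding and $C_0\ge2$ is a sufficiently large constant, independent of $n$. For $f\in\mathscr F$, the functional $f\circ J$ has norm at most one. Hence the law of $X$ satisfies (2) with $A$ independent of $n$ and of the list. By the Hahn–Banach theorem, some $f\in\mathscr F$ satisfies $f(X)=\gamma Y$, where $\gamma=1/(\kappa C_0)$.

Let $\mathscr P$ contain these laws for all $n$ and all outcomes of the list. By Lemma 1, no sample size works for $\epsilon=\gamma/4$ and $\delta=1/8$. □

*Remark:* The labels take only the values $\pm\gamma$, so these are binary classification problems with a fixed margin. The proof also excludes randomized rules and rules whose output lies outside $\mathscr F$.

## III. The Learning Rules

Since $E$ is separable, $\mathscr F$ has a countable subset that is dense for pointwise convergence of sequences. Suprema may be taken over this subset. To *minimize* an empirical error will mean to choose its first member that comes within $1/n$ of the infimum. This makes our rules measurable.

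For a Borel map $\varphi:\mathscr X\to\mathscr X$, put

$$R_n(\varphi)=\frac1n\,\mathbb E\Big\|\sum_{i=1}^n\xi_i\varphi(X_i)\Big\|.$$

We write $R_n$ when $\varphi$ is the identity. Let $f$ be the target, and let $\hat f$ minimize $n^{-1}\sum_i|g(\varphi(X_i))-f(X_i)|$ over $g\in\mathscr F$. The symmetrization and contraction inequalities [14, Chs. 4, 6] give

$$\mathbb E\int|\hat f\circ\varphi-f|\,dP\le\int|f\circ\varphi-f|\,dP+8R_n(\varphi)+\frac5{\sqrt n}.\tag{7}$$

If $E$ has type $p>1$, then $R_n\le Cn^{1/p-1}$. This proves Theorem 1a).

For a bounded random vector $X$ in $E$, let $\Gamma(X)$ be the expected supremum of the centered Gaussian process on $\mathscr F$ with covariance $\mathbb Ef(X)g(X)$, defined through finite subsets of $\mathscr F$. When $X$ has law $P$ on $\mathscr X$, Dudley's inequality [13] states that

$$\Gamma(X)\le C\int_0^1\sqrt{\log N(t,P)}\,dt.$$

If $X$ takes finitely many values $z_l$, with probabilities $p_l$, then comparison of Rademacher and Gaussian averages gives

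$$\mathbb E\Big\|\sum_l\xi_l\sqrt{p_l}\,z_l\Big\|\le2\Gamma(X).\tag{8}$$

A general bounded $X$ is the limit in mean of its conditional expectations on finite partitions. By Gaussian comparison, these have no larger value of $\Gamma$.

**Theorem 3:** Under (3), $H$ is sufficient for every space of cotype 2 and every closed subspace of a Banach lattice of finite cotype. Under (4), $H$ is sufficient for every $E$.

*Proof:* In the first assertion, (2) and (3) bound $\Gamma(X)$ uniformly over $\mathscr P$.

*Cotype 2.* By (8) and approximation, $\mathbb E\|S\|\le C\Gamma(S)$ for every bounded random vector $S$. The vector $S=n^{-1/2}\sum\xi_iX_i$ has the same second moments as $X$, so $\Gamma(S)=\Gamma(X)$. Thus $R_n\le C\Gamma(X)/\sqrt n$, and (7) applies.

*Lattices.* The closed sublattice generated by $E$ is separable, and its dual ball restricts exactly to $\mathscr F$. We may therefore assume that $E$ is a lattice. Finite cotype implies $q$-concavity for some finite $q\ge2$ [16, Sec. 1.f]. That is, for random vectors $S$ with finitely many values,

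$$(\mathbb E\|S\|^q)^{1/q}\le C\big\|(\mathbb E|S|^q)^{1/q}\big\|.\tag{9}$$

We also use the fact that an inequality between continuous, positively homogeneous functions of finitely many real variables remains valid in any Banach lattice [16, Sec. 1.d].

The rule first draws $m$ instances $X'_1,\dots,X'_m$ and forms

$$w=|X'_1|\vee\dots\vee|X'_m|,\qquad\varphi(x)=(x\wedge w)\vee(-w).$$

It then applies the minimization in (7) to $n$ fresh examples. Note that $|\varphi(x)|=|x|\wedge w$ and $\|w\|\le m$. By (9) and Khintchine's inequality, conditionally on $w$,

$$R_n(\varphi)\le C\|w\|/\sqrt n\le Cm/\sqrt n.\tag{10}$$

Since $|x-\varphi(x)|=(|x|-w)_+$, every $g\in\mathscr F$ satisfies

$$\int|g-g\circ\varphi|\,dP\le\|S_w\|,\qquad S_w=\int(|x|-w)_+\,dP(x).\tag{11}$$

We claim that

$$\mathbb E\|S_w\|\le C\Gamma(X)/\sqrt m.\tag{12}$$

The left side is continuous under convergence of $X$ in mean, so it suffices to treat $X$ with finitely many values $z_l$. Put $\sigma=(\sum p_l|z_l|^2)^{1/2}$.

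Suppose first that the $z_l$ are real numbers. By Cauchy–Schwarz, $S_w\le\sigma\sqrt U$, where $U=P\{x:|x|>w\}$. The event $U>u$ requires all $m$ observations to miss a fixed set of probability at least $u$. Hence $\Pr(U>u)\le(1-u)^m$, and

$$(\mathbb ES_w^q)^{1/q}\le C\sigma/\sqrt m.$$

Both sides are continuous and positively homogeneous in $(z_l)$, so this inequality holds in $E$ as well. Khintchine's inequality likewise gives $\sigma\le C\,\mathbb E|\sum\xi_l\sqrt{p_l}z_l|$, whence $\|\sigma\|\le C\Gamma(X)$ by (8). Now (9) proves (12).

Combining (7) with (10)–(12), and taking $m=\lceil n^{1/3}\rceil$, we obtain

$$\mathbb E\int|\hat f-f|\,dP\le C(1+\Gamma(X))\,n^{-1/6}.$$

Markov's inequality gives learnability.

*Arbitrary spaces.* Suppose that $\mathscr F$ lies within $L^2(P)$ distance $\beta_j$ of a subspace of dimension at most $k_j$, where $k_0\le k_1\le\cdots$ and $\beta_j\to0$. Then

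$$\sqrt n\,R_n\le\sqrt{k_0}+\sum_{j\ge1}\sqrt{2k_j}\,(\beta_j+\beta_{j-1}).\tag{13}$$

Indeed, over the unit ball of a $k$-dimensional subspace, the expected supremum of $|\sum\xi_ig(X_i)|$ is at most $\sqrt{nk}$, by Cauchy–Schwarz in an orthonormal basis. Apply this to the first orthogonal projection and to the successive differences of the projections. For a finite subset of $\mathscr F$ the remainder tends to zero, and monotone convergence gives (13).

We find the subspaces by a classical volume argument (compare [13]). Suppose that $\log N(t,P)\le k$, and that each of $f_1,\dots,f_k\in\mathscr F$ is at distance more than $\beta$ from the span of its predecessors. Their symmetric convex hull lies in $\mathscr F$ and has volume at least $(2\beta)^k/k!$. The covering bounds this volume by $(Ct/\sqrt k)^k$, so $\beta\le Ct\sqrt k$.

Successive selection therefore allows $k_j=\lceil AH(2^{-j})\rceil$ and $\beta_j=C2^{-j}\sqrt{k_j}$. The right side of (13) is then at most $C\sum_j2^{-j}k_j$, which is finite under (4). Again (7) applies. □

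Theorems 2 and 3 complete the proof of Theorem 1.

*Remark:* The lattice case does not follow from a uniform law of large numbers. Let $E=L^1([0,1];\ell_q)$ with $2<q<\infty$, and put $p=q/(q-1)$. Let $P$ be uniform on the vectors $x_i=L1_{S_i}e_i$, $i\le m$, where the $S_i$ are independent events of probability $1/L$. Jensen's inequality gives $\|\sum a_ix_i\|\le L^{1/p}\|a\|_q$, so $\sum_i|f(x_i)|^p\le L$ for $f\in\mathscr F$.

By the entropy estimates for $\ell_p$ balls [17], $\log N(t,P)\le CLt^{-p}$. Also $N(t,P)=1$ for $t\ge L^{1/p}/\sqrt m$. For any $\alpha\in(p,2)$, the entropy is thus at most $t^{-\alpha}$ once $m$ is large enough in terms of $L$. Yet for each fixed $n$, $R_n\to1$ as $L,m\to\infty$, because distinct $x_i$ become nearly disjoint.

## IV. Spaces Without a Lattice Structure

**Theorem 4:** If $E$ has cotype $q\in[2,\infty)$, then $t^{-\alpha}$ is sufficient for every $0<\alpha<q/(q-1)$.

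*Proof:* Define the compact operator $u:L^2(P)\to E$ by $ug=\int g(x)x\,dP(x)$. Its adjoint sends each functional to its class in $L^2(P)$.

For an operator $v$ from a Hilbert space to $E$, let $\ell(v)$ be the supremum of $(\mathbb E\|\sum\gamma_ivg_i\|^2)^{1/2}$ over finite orthonormal systems $(g_i)$, where the $\gamma_i$ are independent standard Gaussians. Let $e_j$ be the infimum of the radii at which $2^{j-1}$ balls cover $u^*\mathscr F$. We use the following inequality [18, Th. 9.1] (see also [19]), in which $C,c>0$ are absolute:

$$\inf_{\operatorname{rank}u_0<k}\ell(u-u_0)\le C\sum_{j\ge ck}j^{-1/2}(1+\log j)\,e_j.$$

Under (2), $e_j\le Cj^{-1/\alpha}$. Since $\alpha<2$, some $v=u-u_0$ has $\ell(v)\le Ck^{1/2-1/\alpha}\log(2k)$.

Choose unit vectors $g_1,\dots,g_k$ successively, each maximizing $\|vg\|$ on the orthogonal complement of its predecessors. (If the dimension runs out, the conclusion below is trivial.) Cotype gives $\|vg_k\|\le Ck^{-1/q}\ell(v)$. Hence $u$, and also $u^*$, is within $Ck^{1/2-1/\alpha-1/q}\log(2k)$ of an operator of rank at most $2k$. With $k=2^j$, the series in (13) converges because $1/\alpha+1/q>1$. □

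Thus $E$ admits a sufficient bound of exponent greater than one exactly when it does not contain $\ell_\infty^m$ uniformly. We next show that no single such exponent serves for all these spaces. In particular, the extra hypothesis in Theorem 1b) cannot be weakened to finite cotype.

Fix $0<\theta\le1/6$, and define $p$ by $1/p=1-\theta/2$. Given $n\ge1$, let $m$ be a sufficiently large prime. A *curve* is the graph in $\mathbb F_m^2$ of a polynomial of degree at most $n$. Distinct curves share at most $n$ points. Put

$$s=(m/n)^{\theta/2},\qquad u=ns^2.$$

Among real functions on $\mathbb F_m^2$, let $K_0$ be the symmetric convex hull of the indicators of curves and the functions $ns1_{\{x\}}$. Let $K_1=\{f:\sum f^2\le m\}$. For large $m$, $K_0\subset K_1$.

Let $|\cdot|_0$ and $|\cdot|_1$ be the norms with these unit balls, and let $|\cdot|_\theta$ be their real interpolation norm with parameters $(\theta,p)$. We use three standard facts [20], with constants depending only on $\theta$:

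- $|f|_\theta\le C|f|_0^{1-\theta}|f|_1^\theta$.
- If $|f|_\theta\le1$, then $f\in C(\rho^\theta K_0+\rho^{\theta-1}K_1)$ for every $\rho>0$.
- The norm $|\cdot|_\theta$ has type $p$. This follows by interpolating the map $(f_i)\mapsto\sum\xi_if_i$ between type 1 and type 2.

By the first fact, a function $r$ supported on $N$ points satisfies

$$|r|_\theta\le C(N/u)^{1/p}\max|r|.\tag{14}$$

Let $E_n$ be the finite-dimensional space whose dual norm is $\|f\|_*=\max(|f|_\theta,\max|f|)$. Point evaluations lie in its unit ball.

**Theorem 5:** For $q>2/\theta$, the $\ell_q$ sum $E$ of the spaces $E_n$ has cotype $q$, and $t^{-1/(1-4\theta)}$ is not sufficient for $E$.

*Proof:* We first describe a function with $\|f\|_*\le1$. Taking $\rho=1$ gives $\sum f^2\le Cm$. Taking $\rho=\sqrt{m/n}$ gives

$$f=\sum_ca_c1_c+f'+f'',\qquad\sum_c|a_c|\le Cs,\quad\sum|f'|\le Cu,\quad\sum|f''|^2\le Cu.$$

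Given $0<\eta\le1$, call a point $x$ *exceptional* if $|f'(x)|>\eta$, or $|f''(x)|>\eta$, or

$$\sum_{c\ne c',\ x\in c\cap c'}|a_ca_{c'}|>\eta^2.$$

There are at most $Cu/\eta^2$ exceptional points. At any other point, the absolute coefficients of the curves through it, apart from the largest, sum to at most $\eta$.

Call $c$ *heavy* if $|a_c|>4\eta$. A nonexceptional point $x$ either lies on exactly one heavy curve $c$, with $|f(x)-a_c|\le3\eta$, or lies on none, with $|f(x)|\le7\eta$.

There are at most $C/\eta^2$ heavy curves. If at most $m/2$ points are exceptional, this follows from $\sum f^2\le Cm$. Otherwise $s^2\le m/u\le C/\eta^2$, and it follows from $\sum|a_c|\le Cs$.

*Cotype.* Take $z_1,\dots,z_k\in E_n$ and norming functionals $f_1,\dots,f_k$. Apply the description to each $f_i$ with $\eta=k^{-1/2}$. Let $B$ contain all their exceptional points and all intersection points of distinct heavy curves. Then $|B|\le Ck^4u$. The remaining points fall into at most $Ck^2$ classes, on each of which every $f_i$ oscillates by at most $14\eta$.

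Put $G=\sum\xi_if_i$. By Hoeffding's inequality, $\max_{x\notin B}|G(x)|$ has $L^p$ norm at most $C\sqrt{k\log(2k)}\le Ck^{1/p}$.

Let $r$ equal $G$ at the points of $B$ where $|G|>k^{1/p}$, and zero elsewhere. A given point belongs to its support with probability at most $2\exp(-k^{2/p-1}/2)$, which decays faster than any power of $k$. By (14),

$$(\mathbb E|r|_\theta^p)^{1/p}\le C/k,\qquad\max_x\mathbb E|r(x)|\le C/k.$$

Together with type $p$, these bounds give

$$(\mathbb E\|G-r\|_*^p)^{1/p}\le Ck^{1/p},\qquad\|\mathbb E\,\xi_ir\|_*\le C/k.$$

Write $S=\sum\xi_iz_i$ and $p'=2/\theta$. Since $\|z_i\|\le\mathbb E\|S\|$, Hölder's inequality yields

$$\sum_i\|z_i\|=\mathbb E\langle G-r,S\rangle+\sum_i\langle\mathbb E\,\xi_ir,z_i\rangle\le Ck^{1/p}(\mathbb E\|S\|^{p'})^{1/p'}.$$

Apply this to the $k$ largest vectors of any finite sequence. The $k$th largest norm is then at most $Ck^{-1/p'}$ times the Rademacher average of the whole sequence. Summing $q$th powers shows that $E_n$ has cotype $q$ with a constant independent of $n$. The $\ell_q$ sum therefore has cotype $q$.

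*Entropy.* Let $\mathscr P$ contain, for every $n$, the equal mixtures of the uniform measures on two curves. Take $\rho=m^{1/(1-\theta)}$. On any curve, a function with $\|f\|_*\le1$ is a constant plus a function whose absolute values sum to at most $C(ns\rho^\theta+1)$. For large $m$ this is at most $R=m^{2\theta}$. The constant is at most 2 in absolute value.

By (6), the nonconstant part has entropy at most $CR/t$, and its entropy is zero for $t\ge R/\sqrt m$. For smaller $t$ we have $R\le t^{-4\theta/(1-4\theta)}$. Combining the covers on the two curves gives (2) with $H(t)=t^{-1/(1-4\theta)}$.

*Nonlearnability.* Choose two curves $c,c'$ independently and uniformly. Take the target $\gamma1_c$, where $\gamma>0$ depends only on $\theta$ and is small enough that the target belongs to $\mathscr F$. As in polynomial secret sharing [21], a random curve has independent uniform ordinates at any $n+1$ distinct abscissas.

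Hence, when the $n$ sample points and a test point have distinct abscissas, the points are independent of the choices of curve that generated them. Repeated abscissas, or a point in $c\cap c'$, occur with probability $O(n^2/m)$. Every rule therefore has average error at least $\gamma(1/2-O(n^2/m))$, even after its output is clipped to $[0,\gamma]$. As $m$ is large and $n$ is arbitrary, $\mathscr F$ is not PAC learnable under $\mathscr P$. □

*Remark:* Define the critical exponent of $E$ as the supremum of the $\alpha$ for which $t^{-\alpha}$ is sufficient. For a lattice it is $1$, $2$, or $\infty$. For any separable Banach space it lies in $[1,2]\cup\{\infty\}$, and Theorems 4 and 5 show that infinitely many values occur.

## References

[1] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theor. Comput. Sci.*, vol. 86, pp. 377–389, 1991.

[2] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inform. Theory*, vol. 40, pp. 883–885, 1994.

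[3] M. Darnstädt, H. U. Simon, and B. Szörényi, "Unlabeled data does provably help," in *Proc. STACS*, 2013.

[4] A. Golovnev, D. Pál, and B. Szörényi, "The information-theoretic value of unlabeled data in semi-supervised learning," in *Proc. ICML*, 2019.

[5] S. R. Kulkarni and M. Vidyasagar, "Learning decision rules for pattern classification under a family of probability measures," *IEEE Trans. Inform. Theory*, vol. 43, pp. 154–166, 1997.

[6] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Do PAC-learners learn the marginal distribution?" in *Proc. ALT*, 2025.

[7] T. Lechner and S. Ben-David, "Impossibility of characterizing distribution learning: A simple solution to a long-standing problem," arXiv:2304.08712.

[8] D. Bartl and S. Mendelson, "Do we really need the Rademacher complexities?" arXiv:2502.15118.

[9] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Math.*, vol. 58, pp. 45–90, 1976.

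[10] S. Mendelson and G. Schechtman, "The shattering dimension of sets of linear functionals," *Ann. Probab.*, vol. 32, pp. 1746–1770, 2004.

[11] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine, "Margin in abstract spaces," arXiv:2603.07221.

[12] N. Tomczak-Jaegermann, "The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$," *Studia Math.*, vol. 50, pp. 163–182, 1974.

[13] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.*, vol. 1, pp. 290–330, 1967.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer, 1991.

[15] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge Univ. Press, 1987.

[16] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*. Berlin: Springer, 1979.

[17] C. Schütt, "Entropy numbers of diagonal operators between symmetric Banach spaces," *J. Approx. Theory*, vol. 40, pp. 121–128, 1984.

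[18] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[19] W. V. Li and W. Linde, "Approximation, metric entropy and small ball estimates for Gaussian measures," *Ann. Probab.*, vol. 27, pp. 1556–1578, 1999.

[20] J.-L. Lions and J. Peetre, "Sur une classe d'espaces d'interpolation," *Publ. Math. IHÉS*, vol. 19, pp. 5–68, 1964.

[21] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, pp. 612–613, 1979.
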